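# The number of training parameters needed by Krylov-reduced single-cell likelihoods in the many-cell limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo, Fox, Baetica and Munsky accelerate Bayesian inference for the chemical master equation by projecting it onto Krylov bases computed at a few training parameters. We determine how many training parameters this construction needs. We consider finite models with $d$ parameters and analytic rates, let the number $n$ of cells grow, and make the Krylov truncation error negligible. The goal is a reduced log-likelihood that is asymptotically exact, up to a constant, within $O(n^{-1/2})$ of the true parameter. With training parameters scattered like posterior samples, the worst-case number is exactly $(d+1)(d+2)/2$. With optimally placed parameters it is exactly $d+2$. The latter upper bound is nonconstructive: a topological argument shows that one extra training parameter can cancel an entire order of the error, in every such model. The lower bounds arise because projection does not conserve probability. After normalization, $d+1$ posterior samples suffice. Finally, we construct models whose reduced likelihood is asymptotically exact at the posterior scale, although the reduced and true posteriors become mutually singular.

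## Introduction

Fitting a stochastic gene expression model to single-cell snapshots requires many solutions of the chemical master equation (CME), usually by finite state projection (FSP) [1]. Vo et al. [2] lower this cost by delayed acceptance [3], screening each proposal with a reduced model. Their reduced bases concatenate Krylov spaces from full solves at parameters visited by the Markov chain. In their experiments few training parameters were needed, and the trained model could even replace the FSP. We ask how far these observations extend, and how much could be gained by choosing the training parameters better.

Reduced bases for the parametric CME go back to Waldherr and Haasdonk [4], and training along a posterior chain to Cui et al. [5]. Later work includes hierarchies of FSP surrogates [6] and error bounds for reduced posteriors in Gaussian inverse problems [7]. It is known that Krylov reductions of Markov chains need not return probability vectors [8], and that conservation laws can be imposed on reduced models [9].

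Bounding a reduced-basis error by polynomial interpolation is classical [10]. The counts $d+1$ and $(d+1)(d+2)/2$ are familiar from local linear and quadratic surrogates [11], and Theorem 1 below adapts that argument. Extra accuracy in a scalar output is usually obtained from adjoint solves [12], and snapshot locations have been optimized numerically [13].

Our main results are of a different kind. Theorem 2 shows that one additional forward solve, with the training set suitably placed, improves the log-likelihood as much as a full additional degree of interpolation. Theorem 3 shows that the resulting count $d+2$ is optimal in the worst case, and that posterior sampling needs quadratically many points. Theorem 4 shows that accuracy at the posterior scale does not justify discarding the FSP. We know of no earlier results of these forms. All concern a fixed finite model with analytic rates, in exact arithmetic.

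The *Background* section recalls the reduced model. *Materials and Methods* defines the accuracy criterion and a solvable family of examples. The theorems are stated in *Results* and proved in the *Appendix*.

## Background

### The finite state projection and the single-cell likelihood

Let
$$\partial_t p(t;\theta)=A(\theta)p(t;\theta),\qquad p(0;\theta)=p_0,\qquad 0\le t\le t_f,$$
where $\theta$ lies in a box $\Theta\subset\mathbb R^d$. Throughout, a *model* satisfies two assumptions.

1. $A(\theta)=\sum_j g_j(\theta)A_j$ is a Markov generator on a finite state space, which includes the FSP sink if there is one. The $g_j$ are real-analytic near $\Theta$.
2. At each of finitely many fixed times, $n$ new independent cells are observed. Each reports its class in a fixed partition of the states. The data come from an interior parameter $\theta^*$ at which all class probabilities are positive.

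Let $y$ range over pairs of an observation time and a class, with probabilities $p_y(\theta)$ and counts $n_y$. The log-likelihood is
$$L(\theta)=\sum_y n_y\log p_y(\theta).$$
Priors have positive continuous densities on $\Theta$. Norms are Euclidean, and $\mathbf 1$ is the vector of ones.

### Reduced-order models from concatenated Krylov bases

Fix a partition $0=t_0<\dots<t_B=t_f$, Krylov dimensions $m_i\ge2$, and training parameters $\theta_1,\dots,\theta_s$ with $s\ge1$. Following [2], set
$$V_i=\operatorname{span}\{A(\theta_j)^l p(t_{i-1};\theta_j):\ 1\le j\le s,\ 0\le l<m_i\}.\tag{1}$$
Let $\Pi_i$ be the orthogonal projector onto $V_i$. Starting from $p_\Phi(0)=p_0$, the reduced solution satisfies
$$p_\Phi(t_{i-1}+)=\Pi_i\,p_\Phi(t_{i-1}),\qquad \partial_tp_\Phi=\Pi_iA(\theta)p_\Phi\quad\text{on }I_i=(t_{i-1},t_i].\tag{2}$$
The reduced log-likelihood is
$$L^\star(\theta)=\sum_y n_y\log\max\{\varepsilon_s,\,p_{\Phi,y}(\theta)\},$$
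where we take the floor to satisfy $0<\varepsilon_s\le\frac12\min_y p_y(\theta^*)$.

In [2] an error indicator selects the $m_i$. Here they are prescribed, and the truncation error is measured by
$$\varepsilon_K=\sum_{i=1}^B\frac{(\Lambda|I_i|)^{m_i}}{m_i!},$$
where $\Lambda>0$ bounds $\|A(\theta)\|$ on a fixed complex neighborhood of $\Theta$. Refining the partition makes $\varepsilon_K$ arbitrarily small, even with all $m_i=2$.

### Delayed acceptance

Consider a symmetric proposal $\theta\to\theta'$. Let $\ell$ be the change in the true log-posterior and $g$ the change in $L^\star-L$. The two stages accept with probabilities
$$\min(1,e^{\ell+g})\quad\text{and}\quad\min(1,e^{-g}).\tag{3}$$
Only the oscillation of $L^\star-L$ therefore matters.

## Materials and Methods

### Accuracy at the posterior scale

In a regular model the posterior has width $n^{-1/2}$. Let $\Delta_n(R)$ be the oscillation (maximum minus minimum) of $L^\star-L$ on the ball $|\theta-\theta^*|\le Rn^{-1/2}$. A sequence of reduced models has *order $k$* if
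$$\Delta_n(R)=O_P(n^{-k/2})\quad\text{for every fixed }R.$$

Within the ball, the second stage accepts with probability at least $e^{-\Delta_n(R)}$. The true and reduced posteriors, conditioned on the ball, differ by at most $e^{\Delta_n(R)}-1$ in total variation. Thus order 0 keeps second-stage acceptance from vanishing, and order 1 gives local asymptotic exactness.

### Training rules

Training sets of fixed size $s$ are *posterior-like* if $(\sqrt n(\theta_j-\theta^*))_{j\le s}$ converges in distribution to a vector with a density on $\mathbb R^{sd}$. By the Bernstein–von Mises theorem [14], independent posterior draws have this property in identifiable models with nonsingular Fisher information. This definition is our idealization of selection along the chain.

We compare this rule with the best possible placement. We also consider the *normalized* reduced model, in which $p_\Phi/\mathbf 1^Tp_\Phi$ replaces $p_\Phi$ in $L^\star$.

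Write $\mathcal P_k$ for the polynomials of degree at most $k$ on $\mathbb R^d$, and let
$$N_k=\dim\mathcal P_k=\binom{d+k}{d}.$$

### A solvable family of models

Fix $D\ge1$ and put $K=N_D$. Let $\Theta=\theta^*+[-1,1]^d$ and $x=\theta-\theta^*$. Choose an orthonormal basis $(v_\alpha)_{1\le|\alpha|\le D}$ of $\mathbf 1^\perp\subset\mathbb R^K$, and a vector $a\in\mathbf 1^\perp$ with $|a|<1/K$. Define
$$v(x)=\sum_\alpha x^\alpha v_\alpha,\qquad \pi=\mathbf 1/K-a,\qquad P_\theta=\pi+\eta\,v(x).\tag{4}$$
For small $\eta>0$, each $P_\theta$ is a positive probability vector.

A promoter starts in state $0$ and commits to the absorbing state $y\in\{1,\dots,K\}$ at rate $P_\theta(y)$. Its state is observed at time $t_f=1$. This model is identifiable and has nonsingular Fisher information.

## Results

### Training at posterior samples

**Theorem 1.** *Fix a model and an integer $k\ge0$, and suppose $\varepsilon_K=O(n^{-(k+2)/2})$. Posterior-like training sets with $s\ge N_{k+1}$ give order $k$. For the normalized reduced model, $s\ge N_k$ suffices.*

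### Training at optimally placed parameters

The next theorem concerns the original, unnormalized construction.

**Theorem 2.** *For every model and integer $k\ge0$ there are $c,C>0$ with the following property. Take any data set, any partition and Krylov dimensions with $\varepsilon_K\le c$, and any center $\bar\theta$ with $|\bar\theta-\theta^*|\le c$. Then there are $N_k+1$ training parameters, arbitrarily close to $\bar\theta$, such that*
$$|L^\star(\theta)-L(\theta)|\le Cn\left(\varepsilon_K+|\theta-\bar\theta|^{k+2}\right)\qquad\text{whenever }|\theta-\theta^*|\le c.$$
*In particular, $N_k+1$ training parameters give order $k$ when $\bar\theta-\theta^*=O_P(n^{-1/2})$ and $\varepsilon_K=O(n^{-(k+2)/2})$.*

Interpolation requires $N_{k+1}$ points to guarantee the exponent $k+2$. Theorem 2 replaces the last $\binom{d+k}{k+1}$ of them by one.

### Lower bounds

Put $S_0=2$, $S_1=d+2$, and $S_k=\lceil N_{k+1}/(d+1)\rceil$ for $k\ge2$.

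**Theorem 3.** *For every $d\ge1$ and $k\ge0$ there is a model of the form (4) whose unnormalized reductions have the following properties, for all partitions and all $m_i\ge2$.*

*(a) Posterior-like training sets of any fixed size $s<N_{k+1}$ have $n^{k/2}\Delta_n(1)\to\infty$ in probability.*

*(b) There is $c>0$ such that, with probability tending to one, every training set in $\Theta$ with fewer than $S_k$ points has $\Delta_n(1)\ge c\,n^{(1-k)/2}$.*

Part (b) covers training sets chosen with full knowledge of the model and the data.

**Table 1.** Worst-case numbers of training parameters. The last row gives upper bounds.

| Training rule | Order 0 | Order 1 | Order $k\ge2$ |
|---|---|---|---|
| Posterior-like | $d+1$ | $(d+1)(d+2)/2$ | $N_{k+1}$ |
| Optimally placed | $2$ | $d+2$ | between $S_k$ and $N_k+1$ |
| Posterior-like, normalized | $1$ | $d+1$ | $N_k$ |

The algorithm of [2] adds a training parameter only when $|L^\star-L|/|L|$ exceeds a fixed tolerance. This test can miss a failure of order 0.

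**Corollary.** *In the model of Theorem 3 with $k=0$, train at one point within $O_P(n^{-1/2})$ of $\theta^*$. Then $|L^\star-L|/|L|\to0$ in probability, uniformly on each ball of radius $Rn^{-1/2}$ about $\theta^*$. However, from a state within $O_P(n^{-1/2})$ of $\theta^*$, the acceptance probability of a Gaussian step with covariance $\Sigma/n$ tends to zero, for every fixed positive definite $\Sigma$.*

### Substituting the reduced model for the FSP

**Theorem 4.** *For every $D\ge3$ there is a one-parameter model of the form (4), with $D+2$ states, that has the following property. Train at $s\le D$ distinct parameters tending to $\theta^*$ in probability. Then the total variation distance between the true posterior and the posterior defined by $L^\star$ on $\Theta$ tends to one in probability. If $s\ge3$ and the training sets are posterior-like, then nevertheless $\Delta_n(R)\to0$ in probability for every $R$.*

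With $D+1$ distinct training parameters, the basis spans the whole state space. In this example, therefore, every proper reduction trained near the true parameter has the wrong posterior.

## Discussion and concluding remarks

The obstruction in all our examples is the error in total mass. An error of size $\delta$ that preserves mass changes the log-likelihood by $O_P(\sqrt n\,\delta+n\delta^2)$ at the posterior scale. A mass error of size $\delta$ changes it by about $n\delta$. Normalization removes this loss, and it is the simplest practical consequence of our analysis. Theorem 2 shows that placement alone can remove it too.

The lower bounds are worst-case statements for constructed models. They do not conflict with the small training sets reported in [2], where $n$ is moderate and long Krylov bases supply additional directions. The upper bounds are local, and Theorem 4 shows that this restriction is necessary for the original construction.

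Theorem 2 counts only the solves that enter the basis. It gives no efficient way to find the training parameters. Finding them, and closing the gap in Table 1 for $k\ge2$, remain open. That gap is at most a factor depending only on $k$.

## Appendix: Mathematical proofs

Write $F=(L^\star-L)/n$. Constants may depend on the model and on $k$. They do not depend on the data, the partition or the subspaces.

### Preliminaries from algebraic geometry and topology

We use two standard results.

**Elimination of indeterminacy** [15]. Let $\Psi$ be a rational map over $\mathbb R$ from projective $q$-space to a projective variety. There are a smooth irreducible projective variety and a birational morphism $\sigma$ from it to projective $q$-space, both over $\mathbb R$, such that $\Psi\circ\sigma$ extends to a morphism. The real points of this variety form a compact $q$-manifold $Y$, in which nonempty Zariski-open subsets are dense.

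**Stiefel–Whitney classes** [16, §4]. Let $\gamma^\perp$ be the rank-$q$ bundle over $\mathbb{RP}^q$ whose fiber at a line is its orthogonal complement. Then $w_q(\gamma^\perp)\ne0$. A rank-$q$ bundle with a nowhere vanishing continuous section has $w_q=0$.

These classes were applied to other interpolation problems by Cohen and Handel [17].

**Proposition A.1.** *With $Y$ and $\sigma$ as above, every continuous map $J:Y\to\mathbb R^{q+1}$ has a point $z$ at which $J(z)$ lies on the line $\sigma(z)$.*

*Proof.* The case $q=0$ is trivial. Otherwise, $\sigma$ is a diffeomorphism over a dense open set, so it has degree one modulo 2. Hence $w_q(\sigma^*\gamma^\perp)\neq0$. The component of $J(z)$ orthogonal to $\sigma(z)$ is a continuous section of this bundle, and must vanish somewhere. □

### Stability of the reduced dynamics

For arbitrary subspaces $V_i$, the solution of (2) is holomorphic in $\theta$ on our complex neighborhood, where it is bounded by $e^{\Lambda t_f}$. By Cauchy's estimates, its parameter derivatives of each order are uniformly bounded on $\Theta$. They also depend continuously on the projectors.

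Define the Taylor polynomial in time
$$T_i(t;\theta)=\sum_{l<m_i}\frac{(t-t_{i-1})^l}{l!}A(\theta)^lp(t_{i-1};\theta).$$
Taylor's remainder formula and Cauchy's estimates give
$$\sum_i\ \sup_{t\in I_i,\ \theta\in\Theta}|\partial_\theta^\alpha(p-T_i)|\le C_\alpha\,\varepsilon_K.\tag{5}$$

**Proposition A.2.** *Let $A=A(\theta)$ and $w'=Aw+g$. Suppose that $z(0)=w(0)$, that $z(t_{i-1}+)=\Pi_iz(t_{i-1})$, and that $z'=\Pi_i(Az+f)$ on $I_i$. Then*
$$\sup_t|z-w|\le C\Big(\sup_t|f-g|+\sum_i\sup_{t\in I_i}\operatorname{dist}(w(t),V_i)\Big).$$

*Proof.* On $I_i$ put $e=\Pi_iw-z$. Then $e(0+)=0$, and
$$e'=\Pi_iAe+\Pi_iA(w-\Pi_iw)+\Pi_i(g-f),$$
$$e(t_i+)=\Pi_{i+1}\big[e(t_i)+(w-\Pi_iw)(t_i)\big].$$
Orthogonal projectors are contractions, so Gronwall's inequality gives the stated bound for $e$. Finally, $w-z=e+(w-\Pi_iw)$. □

### Accuracy of posterior-like training

*Proof of Theorem 1.* Put $h=n^{-1/2}$, and suppose $s\ge N_q$. The first $N_q$ rescaled training points converge in law to a configuration that is almost surely unisolvent for $\mathcal P_q$. Their Lagrange polynomials $\ell_j$ are therefore $O_P(1)$ on $|\theta-\theta^*|\le Rh$. All the following estimates are uniform on that ball.

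Set $w(t)=\sum_j\ell_j(\theta)p(t;\theta_j)$, so that $w(0)=p_0$. Interpolation reproduces Taylor polynomials of degree $q$. Hence $w-p$ and $\partial_t(w-p)$ are $O_P(h^{q+1})$, and so is $w'-A(\theta)w$. Since $T_i(t;\theta_j)\in V_i$, estimate (5) and Proposition A.2 give
$$p_\Phi-p=O_P(h^{q+1}+\varepsilon_K).$$
The floor is inactive with probability tending to one. For $q=k+1$ we obtain $L^\star-L=O_P(nh^{k+2})=O_P(n^{-k/2})$.

For the normalized model take $q=k$. Its class probabilities have errors $e_y=O_P(h^{k+1})$, which sum to zero at each observation time. Consequently
$$L^\star-L=\sum_y\big(n_y-np_y(\theta)\big)\frac{e_y}{p_y(\theta)}+O_P(nh^{2k+2}).$$
Since $n_y-np_y(\theta)=O_P(\sqrt n)$, this is $O_P(n^{-k/2})$. □

### Cancellation of an order by one training parameter

Let $H=N_{k+1}-N_k$. For $M\in\mathbb R^H$, write
$$\partial_M=\sum_{|\alpha|=k+1}M_\alpha\partial^\alpha.$$
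Say that $(V_i)$ *resolves* $M\ne0$ if, for all $i$ and $l<m_i$, the space $V_i$ contains the derivatives $\partial^\alpha$ ($|\alpha|\le k$) and $\partial_M$ of the function $\theta\mapsto A(\theta)^lp(t_{i-1};\theta)$ at $\bar\theta$. This is a closed condition on the subspaces and the line $\mathbb RM$.

**Proposition A.3.** *Let $c$ be sufficiently small, $\varepsilon_K\le c$, and $|\bar\theta-\theta^*|\le c$. If $(V_i)$ resolves a unit vector $M$, then*
$$|\partial^\alpha F(\bar\theta)|\le C\varepsilon_K\quad(|\alpha|\le k),\qquad|\partial_MF(\bar\theta)|\le C\varepsilon_K.$$
*Moreover, the derivatives of $F$ through order $k+2$ are uniformly bounded on $|\theta-\theta^*|\le c$.*

*Proof.* Let $\mu$ be one of the listed derivatives at $\bar\theta$. Apply Proposition A.2 to $w=\mu p$ and $z=\mu p_\Phi$. By the Leibniz rule, the two forcing terms are the same linear expression in lower derivatives of $p$ and of $p_\Phi$, respectively. These derivatives have order at most $k$. Also $\mu T_i\in V_i$. Induction on the order, together with (5), gives $\mu(p_\Phi-p)=O(\varepsilon_K)$.

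The uniform derivative bounds now give $p_\Phi(\theta)=p(\theta^*)+O(c)$ on the ball. Thus the floor is inactive there, and
$$F=\sum_y\frac{n_y}{n}\big(\log p_{\Phi,y}-\log p_y\big)$$
has uniformly bounded derivatives. Each $\mu\log f$ is a smooth function of $\mu f$ and the derivatives of $f$ through order $k$. The claimed estimates follow. □

We next realize a generic $\partial_M$ by a difference formula on $N_k+1$ points. The recursive pattern of nodes goes back to Radon [18]. A similar induction is used for sums of powers of linear forms in [19].

**Proposition A.4.** *On a nonempty Zariski-open set of $M\in\mathbb R^H$ there are rational functions $u_j(M)\in\mathbb R^d$ and $c_j(M)\in\mathbb R$, for $1\le j\le N_k$, such that the $u_j$ are unisolvent for $\mathcal P_k$ and*
$$\sum_jc_jf(u_j)=f(0)+\partial_Mf(0)\qquad(f\in\mathcal P_{k+1}).\tag{6}$$

*Proof.* We give a rational procedure that represents a functional $\lambda$ on $\mathcal P_{k+1}$ by $N_k$ weighted nodes, unless it divides by zero. If $d=0$, use the only point. If $k=0$, use the point $\lambda(x)/\lambda(1)$. In both cases the weight is $\lambda(1)$.

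Otherwise take an affine hyperplane $\{\ell=0\}$, fixed in advance for each recursive call, and proceed as follows.

1. Apply the procedure for $(d,k-1)$ to $f\mapsto\lambda(\ell f)$. Divide each resulting weight by the value of $\ell$ at its node.
2. Subtract these weighted evaluations from $\lambda$. The remainder annihilates the multiples of $\ell$, so it is a functional on polynomials on the hyperplane. Apply the procedure for $(d-1,k)$ to it.

Pascal's rule gives $N_k$ nodes in total. They are unisolvent by induction. Indeed, a polynomial in $\mathcal P_k$ that vanishes on the second group of nodes is divisible by $\ell$. If it also vanishes on the first group, the quotient is zero.

It remains to show that the procedure succeeds for at least one functional of the form on the right of (6). Build a node set with the same recursive pattern, choosing each hyperplane to miss its first group, and fix these hyperplanes. Suppose $\lambda$ is a combination of evaluations at this set with all weights nonzero. Induction shows that the procedure recovers the nodes and weights without dividing by zero.

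Translate the construction so that none of its Lagrange polynomials vanishes at the origin, and use their values there as weights. The resulting $\lambda$ agrees with evaluation at $0$ on $\mathcal P_k$. It therefore equals the right side of (6) for some $M$. Hence no denominator vanishes identically in $M$. □

*Proof of Theorem 2.* Choose an affine hyperplane in $\mathbb R^H$ that avoids $0$ and meets the open set of Proposition A.4. Regard it as a chart of $\mathbb{RP}^{H-1}$. For generic $M$ in this chart, train at
$$\bar\theta,\quad\bar\theta+hu_1(M),\quad\dots,\quad\bar\theta+hu_{N_k}(M).\tag{7}$$

*Step 1: the subspaces have limits that are rational in $M$.* Fix $i$, and arrange the generators in (1) as the columns of a matrix. Its entries are power series in $h$ with coefficients rational in $M$. They converge for small $h$ at each $M$ where the nodes are defined.

Let $r_i$ be the largest size of a minor that is not the zero series. Choose $r_i$ columns whose exterior product is
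$$h^e\omega(M)+O(h^{e+1}),\qquad\omega\not\equiv0.$$
For generic $M$ and small $h\neq0$, these columns form a basis of $V_i$. As $h\to0$, the space converges to the subspace with Plücker vector $\omega(M)$. Doing this for every $i$ defines a rational map $\Psi$ from $\mathbb{RP}^{H-1}$ to a product of Grassmannians.

*Step 2: the limit resolves $M$.* Let $f$ be a smooth vector-valued function. By unisolvence, each $\partial^\alpha f(\bar\theta)$ with $|\alpha|\le k$ is a limit of linear combinations of the values of $f$ at (7). By (6),
$$\partial_Mf(\bar\theta)=\lim_{h\to0}h^{-k-1}\Big(\sum_jc_jf(\bar\theta+hu_j)-f(\bar\theta)\Big).$$
Taking $f(\theta)=A(\theta)^lp(t_{i-1};\theta)$ shows that $\Psi(M)$ resolves $M$.

*Step 3: some limit cancels all derivatives of order $k+1$.* Eliminate the indeterminacy of $\Psi$. We obtain subspaces $V(z)=(V_i(z))_i$ that depend continuously on $z\in Y$. By density and closedness, $V(z)$ resolves the line $\sigma(z)$ for every $z$.

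Let $F_z$ be the corresponding function $F$, and define the continuous map
$$J(z)=\big(\partial^\alpha F_z(\bar\theta)\big)_{|\alpha|=k+1}\in\mathbb R^H.$$
By Proposition A.1, at some $z$ the vector $J(z)$ is a multiple of a unit vector $M$ spanning $\sigma(z)$. Proposition A.3 then gives
$$|J(z)|=|\langle J(z),M\rangle|=|\partial_MF_z(\bar\theta)|\le C\varepsilon_K.$$
All derivatives of $F_z$ at $\bar\theta$ through order $k+1$ are thus $O(\varepsilon_K)$. Taylor's theorem yields
$$|F_z(\theta)|\le C\big(\varepsilon_K+|\theta-\bar\theta|^{k+2}\big)\qquad(|\theta-\theta^*|\le c).$$

*Step 4: return to an actual training set.* The tuple $V(z)$ is a limit of tuples $\Psi(M)$ with $M$ generic. Each of these is a limit of the spaces generated by (7) as $h\to0$. The function $F$ depends continuously on the subspaces, uniformly on the ball. We may therefore choose $M$, and then an arbitrarily small $h$, so that $|F-F_z|\le\varepsilon_K$ there. □

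### The mass error in the solvable family

In model (4), let $e_0$ be the unit vector of state $0$. For any $m_i\ge2$, the Krylov space at $\theta_j$ is $\operatorname{span}\{e_0,P_{\theta_j}\}$. Let $\Pi$ be the orthogonal projector onto the span of the $P_{\theta_j}$. For every partition,
$$p_\Phi(t;\theta)=e^{-t}e_0+(1-e^{-t})\,\Pi P_\theta.$$

Put $x_j=\theta_j-\theta^*$, $b=1-e^{-1}$ and $w_y=n_y/n$. Then $w_y\to b\pi_y$ in probability for $1\le y\le K$. The projection error is
$$E_\theta=(\Pi-I)P_\theta=\eta(\Pi-I)\big(v(x)-v(x_1)\big).$$
It and its derivatives are $O(\eta)$, uniformly over training sets. For small $\eta$ the floor is inactive on $\Theta$, so
$$F(\theta)=\sum_{y=1}^Kw_y\log\Big(1+\frac{E_\theta(y)}{P_\theta(y)}\Big).\tag{8}$$

Let $U=\operatorname{span}_j\{v(x_j)-v(x_1)\}$, and let $Q$ be the orthogonal projector onto $U^\perp$. The range of $\Pi$ is the orthogonal sum of $U$ and the line through
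$$\bar P=QP_{\theta_1}=\mathbf 1/K-Q\big(a-\eta v(x_1)\big).$$
We have $\mathbf 1\perp U$ and $\langle\mathbf 1,\bar P\rangle=1$, so $\Pi\mathbf 1=\bar P/|\bar P|^2$. Since $\langle\bar P,P_{\theta_1}\rangle=|\bar P|^2$, the mass error is
$$\langle\mathbf 1,E_\theta\rangle=-\frac{\eta}{|\bar P|^2}\Big\langle Q\big(a-\eta v(x_1)\big),\ v(x)-v(x_1)\Big\rangle,\qquad|\bar P|\le1.\tag{9}$$

We also use an elementary estimate. Suppose some derivative of $F$ at $\theta^*$, of order between $1$ and $q$, is bounded away from zero. Suppose also that the derivatives of order $q+1$ are bounded. Then, for small $h$,
$$\operatorname*{osc}_{|x|\le h}F\ge c\,h^q.\tag{10}$$
This follows from Taylor's theorem and the equivalence of norms on $\mathcal P_q$ modulo constants.

### Proofs of the lower bounds

*Proof of Theorem 3.* Take $D=k+1$. Let $Z\subset\mathbf 1^\perp$ be the closure of the union of the spaces $U$, over all training sets in $\Theta$ with fewer than $S_k$ points. It is a closed cone. We first show that $Z\ne\mathbf 1^\perp$.

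- If $k=0$, then $Z=\{0\}$.
- If $k=1$, any $d+1$ points lie on two parallel hyperplanes. They are therefore zeros of a polynomial $f(x)=(e\cdot x-\beta_1)(e\cdot x-\beta_2)$ with $|e|=1$ and $|\beta_i|\le\sqrt d$. The vector $\hat f=\sum_{|\alpha|\ge1}f_\alpha v_\alpha$ of its nonconstant coefficients is orthogonal to $U$, and $|\hat f|\le C_d$. Let $a_0$ be the sum of the $v_\alpha$ belonging to the squares of the $d$ coordinates. Then $\langle\hat f,a_0\rangle=|e|^2=1$, so $\operatorname{dist}(a_0,Z)\ge1/C_d$.
- If $k\ge2$, put $s=S_k-1$. The set $Z$ is semialgebraic, of dimension at most $sd+s-1<K-1$.

Choose $a\notin Z$ with $|a|<1/K$ and with every coordinate $\langle a,v_\alpha\rangle$ nonzero. Let $\kappa=\operatorname{dist}(a,Z)>0$.

*Part (b).* With probability tending to one, $|w-b\pi|\le\eta$. On this event, (8) gives
$$\big\|F-b\langle\mathbf 1,E_\theta\rangle\big\|_{C^{D+1}(\Theta)}\le C\eta^2,$$
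where $C$ is independent of $\eta$ and of the training set. By (9), the Taylor coefficients of $F$ of degrees $1$ through $D$ form a vector of norm at least
$$b\eta(\kappa-C\eta)-C\eta^2.$$
Fix $\eta$ small enough to make this positive. Estimate (10), with $h=n^{-1/2}$, gives $\Delta_n(1)\ge cn^{1-D/2}=cn^{(1-k)/2}$.

*Part (a).* Choose $j\le k$ with $N_j\le s<N_{j+1}$. By Skorokhod's representation theorem, we may assume that $w\to b\pi$ and $\sqrt n\,x_i\to u_i$ almost surely. Almost surely $u=(u_i)$ is *generic*, meaning that its evaluation matrices on $\mathcal P_j$ and $\mathcal P_{j+1}$ have ranks $N_j$ and $s$.

Let $H_l=\operatorname{span}\{v_\alpha:|\alpha|=l\}$, and define
$$W(u)=\Big\{\sum_{|\alpha|=j+1}\Big(\sum_ic_iu_i^\alpha\Big)v_\alpha\ :\ \sum_ic_if(u_i)=0\ \text{ for all }f\in\mathcal P_j\Big\}.$$
This space has dimension $s-N_j$, so it is a proper subspace of $H_{j+1}$. Rescaled differences, as in Step 2 above, show that every limit of $U$ contains $H_1,\dots,H_j$ and $W(u)$. Their dimensions add up to $s-1\ge\dim U$. Hence
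$$U\longrightarrow H_1\oplus\dots\oplus H_j\oplus W(u).\tag{11}$$
Limits of this type are studied in [20].

Let $a_{j+1}\ne0$ be the component of $a$ in $H_{j+1}$. We claim that $a_{j+1}\notin W(u)$ almost surely. For generic $u$, membership is expressed by the vanishing of minors that are polynomials in $u$. If it held on a set of positive measure, it would hold for every generic $u$.

Under $u\mapsto gu$, with $g\in GL_d(\mathbb R)$, the space $W(u)$ transforms by the $(j+1)$st symmetric power representation. Thus one space $W(u)$ would contain the whole orbit of $a_{j+1}$. The representation is irreducible, so this orbit spans $H_{j+1}$. This is a contradiction, and the claim follows.

By (11), the limit of $E_\theta$ is $O(|x|^{j+1})$. By (8), the degree-$(j+1)$ Taylor terms of $F$ and of $b\langle\mathbf 1,E_\theta\rangle$ therefore have the same limit. By (9), the coefficient vector of this limit is a nonzero multiple of the component of $a_{j+1}$ orthogonal to $W(u)$, which is nonzero. Estimate (10) gives $\liminf_n n^{(j-1)/2}\Delta_n(1)>0$ almost surely. Since $j\le k$, part (a) follows. □

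*Proof of the Corollary.* The function $F$ vanishes at the training point and has bounded derivatives. Hence $F=O_P(n^{-1/2})$ on the ball. Since $|L|/n$ tends there to a positive constant, the relative error tends to zero.

By the proof of Theorem 3(b), $|\nabla F(\theta^*)|\ge c$ with probability tending to one. For a step $\xi/\sqrt n$, with independent $\xi\sim N(0,\Sigma)$, the quantities in (3) satisfy
$$\ell=O_P(1),\qquad g=\sqrt n\,\nabla F(\theta^*)\cdot\xi+O_P(1).$$
The product of the two acceptance probabilities is at most $e^{|\ell|-|g|}$, which tends to zero in probability. □

### Failure of global substitution

*Proof of Theorem 4.* Take $d=1$ and $a=-\gamma v(1)$, with $\gamma>0$ small enough that $|a|<1/K$. Divided differences show that $U\to\operatorname{span}\{v_1,\dots,v_{s-1}\}$ as the training points tend to $\theta^*$. Let $\Pi_\infty$ and $Q_\infty$ be the limiting projectors. Uniformly on $\Theta$, in probability,
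$$\frac{L^\star(\theta)-L(\theta^*)}{n}\longrightarrow G(x)=b\sum_{y=1}^K\pi_y\log\frac{(\Pi_\infty P_\theta)(y)}{\pi_y}.$$

Since $\Pi_\infty\pi=\pi$, we have $G(0)=0$. Expanding the logarithm and using (9) gives
$$G(1)\ge b\eta\gamma\,|Q_\infty v(1)|^2-C\eta^2=b\eta\gamma(D-s+1)-C\eta^2.$$
For small $\eta$, this is positive for all $s\le D$.

By continuity, $G$ on an interval ending at $x=1$ exceeds its maximum on a small neighborhood of $0$ by a fixed amount. The reduced posterior therefore gives that neighborhood probability tending to zero. The true posterior gives it probability tending to one, because $L/n$ converges uniformly to a continuous function whose unique maximum is at $\theta^*$. This proves the first assertion.

The Krylov spaces of this model do not change when the $m_i$ increase, so $\varepsilon_K$ may be taken arbitrarily small. Since $N_2=3$, Theorem 1 with $k=1$ gives the second assertion. □
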